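# Oracle Complexity of Stochastic Convex Optimization under Almost-Sure Relaxed Affine Variance Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex generalized smooth problems whose squared gradient noise is at most $A(f(x)-f^*)+B\|\nabla f(x)\|^2+C$. For $A>0$ and $C=0$, known methods reach error $\mathcal O(1/T)$ after $T$ queries. This is optimal in every dimension if the noise bound holds in expectation. We determine the optimal rate when the bound holds almost surely. Up to logarithmic factors, it is $T^{-2}$ on the line, $T^{-4/3}$ in the plane, and $T^{-1}$ in every dimension $d\ge3$. We also treat $C>0$, where an unavoidable term mixing $A$ and $C$ appears only in the plane. The results extend to sub-Gaussian noise.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and is accessed through unbiased stochastic gradients $g(x)$. If $f$ is smooth and the variance is at most $C$, stochastic gradient descent (SGD) has error $\mathcal O(1/T+\sqrt{C/T})$ after $T$ queries. The randomized stochastic accelerated gradient (RSAG) method [8] improves this to $\mathcal O(1/T^2+\sqrt{C/T})$.

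In many problems the noise shrinks near a solution. The relaxed affine variance condition describes this by
$$\|g(x)-\nabla f(x)\|^2\le A(f(x)-f^*)+B\|\nabla f(x)\|^2+C. \tag{1.1}$$
It was introduced in expected form in [10]. High-probability analyses impose such conditions almost surely or in sub-Gaussian form [3, 17]. Smoothness can be relaxed as well [19].

**Definition 1.** Let $L_0>0$ and $L_1\ge0$. A differentiable $f$ is $(L_0,L_1)$-smooth if $\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|$ whenever $L_1\|x-y\|\le1$.

Yu, Hong and Lin [17] analyzed RSAG and AdaGrad-Norm on this class under the almost-sure form of (1.1). For convex functions they obtained the rate $\tilde{\mathcal O}(1/T+\sqrt{C/T})$. They obtained the same rate for smooth functions under the expected form. They noted the gap to the accelerated rate and left its improvement open.

Their parallel treatment of the two forms suggests a question: **is optimization easier when (1.1) holds almost surely than when it holds in expectation?** The usual $1/T$ lower bound relies on rare large samples, which the almost-sure form forbids. Moreover, under that form one large sample can prove that the query point is far from optimal.

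The answer depends on the dimension. Our contributions are as follows, stated here for $A>0$ and $C=0$.

- **(a)** For $d=1$ and $d=2$ we give algorithms with high-probability rates $\tilde{\mathcal O}(T^{-2})$ and $\tilde{\mathcal O}(T^{-4/3})$. Both are polynomially faster than is possible under the expected form.
- **(b)** We prove that both exponents are optimal.
- **(c)** We prove that the advantage ends at $d=3$. Every algorithm has error $\tilde\Omega(1/T)$ there, and $\Omega(1/T)$ for $d\ge4$. Hence the $1/T$ term of [17] is optimal under the assumptions of that paper exactly when $d\ge3$.

Section 2 reviews related work, Section 3 fixes the model, and Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds. The appendices contain auxiliary lemmas and deferred proofs.

**Notations.** The norm is Euclidean and $\mathbb B$ is the closed unit ball. In the proofs, $\mathcal O$, $\lesssim$ and $\asymp$ hide absolute constants, and $c,c_0,c_1,\dots$ are positive absolute constants. A tilde also hides a fixed power of the logarithm of the parameters involved. A number is *dyadic* if it is an integer power of $2$.

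## 2 Discussions

**Noise that depends on the function value gap.** For $L$-smooth functions under the expected form of (1.1) with $B=0$, Ilandarideva, Juditsky, Lan and Li [9] obtain the rate $\mathcal O(L/T^2+A/T+\sqrt{C/T})$. The $1/T$ term is necessary by Woodworth and Srebro [16], who build on [15]. Recent accelerated methods allow generalized smoothness together with heavy-tailed or state-dependent noise [7, 11, 18]. These guarantees are dimension-free. To our knowledge, no earlier result improves the $A/T$ term in any dimension, or identifies the dimensions in which this is possible.

**Low-dimensional methods.** Cutting-plane methods [14] have been adapted to noisy function values [1] and noisy gradients [13]. Our outer loop, which either shrinks a convex body or halves an accuracy level, follows the pattern of [1]. Planar geometry also gives faster algorithms for finding stationary points [5]. The principle that noise vanishing at the optimum can improve rates appears for linear bandits in [12].

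**Borrowed tools.** Truncation at a level growing with the sample index is used in [4]. The use of Turán's theorem to bound dominating sets is standard; see, e.g., [2]. The count of $1/\ell$ regions of size $\ell\times\ell^2$ is that of polygonal approximation of convex curves [6].

**Table 1.** Rates for $A>0$ and $C=0$, ignoring logarithms.

| | Form of (1.1) | Dimension | Upper bound | Lower bound |
|---|---|---|---|---|
| [9, 16] | expected | any | $T^{-1}$ | $T^{-1}$ |
| [17, Thms 4, 6] | almost sure | any | $T^{-1}$ | none |
| Thms 1, 2 | almost sure | $1$ | $T^{-2}$ | $T^{-2}$ |
| Thms 1, 2 | almost sure | $2$ | $T^{-4/3}$ | $T^{-4/3}$ |
| Thm 2 | almost sure | $\ge3$ | $T^{-1}$ (known) | $T^{-1}$ |

## 3 Preliminaries

An algorithm chooses query points adaptively and may be randomized. At a point $x$, the oracle returns a fresh sample $g(x)$ whose law depends only on $x$. No regularity of individual samples as functions of $x$ is assumed.

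**Assumptions.** Let $R>0$ and $A,B,C\ge0$.

1. **Objective:** $f$ is convex and $(L_0,L_1)$-smooth, and has a minimizer $x^*$ with $\|x^*\|\le R$.
2. **Unbiasedness:** $\mathbb E\,g(x)=\nabla f(x)$ for all $x$.
3. **Almost-sure form:** (1.1) holds almost surely for each $x$.
4. **Expected form:** (1.1) holds for each $x$ with its left side replaced by its expectation.

**Remark 1.** Let $\sigma^2(x)$ be the right side of (1.1). All our results also hold if Assumption 3 is weakened to $\mathbb E\exp(\|g(x)-\nabla f(x)\|^2/\sigma^2(x))\le\mathrm e$. Theorem 1 uses the assumption only through Lemma A.2, which covers this case.

**Definition 2.** $T_{\rm as}(d,\varepsilon)$ is the least $T$ for which some algorithm, knowing the parameters and making at most $T$ queries, outputs $\hat x$ with $\mathbb P(f(\hat x)-f^*\le\varepsilon)\ge2/3$ on every instance satisfying Assumptions 1–3. Replacing Assumption 3 by Assumption 4 defines $T_{\rm ex}(d,\varepsilon)$.

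We use the quantities
$$L=L_0\mathrm e^{4L_1R},\qquad \mathcal A_+=\frac{(A+2BL)R^2}{\varepsilon},\qquad \mathcal A_-=\frac{\min\{A,L_0\}R^2}{\varepsilon},\qquad \mathcal C=1+\frac{CR^2}{\varepsilon^2}.$$

Our algorithms are built from one subroutine, which abandons a point as soon as it looks noisy.

> **Algorithm 1: Probe$(x,k,n)$**
>
> For $i=1,\dots,n$:
> 1. Draw $g_i=g(x)$. If $\|g_i\|>k\sqrt i$, stop: the probe *fails at time $i$*.
> 2. Set $\hat g_i=(g_1+\dots+g_i)/i$.
>
> If no failure occurs, the probe *passes* and returns $\hat g_n$.

## 4 Main Results

### 4.1 Results of Algorithms in Dimensions One and Two

**Theorem 1.** Let $\varepsilon>0$ and $\delta\in(0,1)$. Under Assumptions 1–3, there is an algorithm whose output satisfies $f(\hat x)-f^*\le\varepsilon$ with probability at least $1-\delta$, and whose number of queries is
$$\tilde{\mathcal O}\big(\mathcal A_+^{1/2}+\mathcal C\big)\quad\text{if }d=1,\qquad\qquad \tilde{\mathcal O}\big(\mathcal A_+^{3/4}\mathcal C^{1/4}+\mathcal C\big)\quad\text{if }d=2.$$
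The hidden factor is a fixed power of $\log(\mathcal A_++\mathcal C+LR^2/\varepsilon+1/\delta)$.

For comparison, the bounds of [9, 17] are at least linear in $AR^2/\varepsilon$. When $B=0$, the constant $L$ enters Theorem 1 only through its logarithm.

### 4.2 Results on Lower Bounds

**Theorem 2.** If $\mathcal A_-$ exceeds an absolute constant, then
$$T_{\rm as}(d,\varepsilon)\gtrsim\mathcal C+\begin{cases}\mathcal A_-^{1/2},&d=1,\\ \mathcal A_-^{3/4}\mathcal C^{1/4}/\log^7\mathcal A_-,&d=2,\\ \mathcal A_-/\log^6\mathcal A_-,&d=3,\\ \mathcal A_-,&d\ge4.\end{cases}$$
Moreover, $T_{\rm ex}(d,\varepsilon)\gtrsim\mathcal A_-+\mathcal C$ for every $d$. All the hard instances have $B=L_1=0$.

The bound on $T_{\rm ex}$ and the term $\mathcal C$ are known [14, 16] and are included for completeness. Theorems 1 and 2, together with the standard SGD bound in Lemma A.3, give the following.

**Corollary 1.** Fix $d$, $A,L_0,R>0$ and $B,L_1\ge0$, and let $C=0$. As $\varepsilon\to0$,
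$$T_{\rm as}(d,\varepsilon)=\tilde\Theta\big(\varepsilon^{-\min\{(d+1)/4,\;1\}}\big),\qquad T_{\rm ex}(d,\varepsilon)=\Theta(\varepsilon^{-1}).$$
If $A\asymp L_0$ and $B+L_1R=\mathcal O(1)$, then every bound in Theorem 2 is tight up to logarithms, uniformly in $C\ge0$.

**Remark 2.** For $A>0$ and $d\ge2$, no choice of step sizes or momentum gives RSAG the rate $\tilde{\mathcal O}(1/T^2+\sqrt{C/T})$ under Assumption 3. The gap discussed in [17, Remark 2 and after Theorem 4] therefore cannot be closed.

## 5 Analysis of Algorithms in Dimensions One and Two

The main step is a local routine. In a small patch, it either excludes near-minimizers or finds a point with an accurate gradient estimate and a small outward derivative. In the plane, it confines a near-minimizer to $\tilde{\mathcal O}(K^{1/4})$ thin parallelograms and spends $\tilde{\mathcal O}(K^{1/2})$ queries on each, where $K$ is the normalized noise level. Section 5.4 turns this routine into a cutting-plane method.

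### 5.1 The Local Problem

Let $d\le2$ and $\gamma=2^{-12}$. Let $K$ be a power of $16$ exceeding a large absolute constant $K_0$, and put $\ell=K^{-1/4}$. Write $x=(y,t)$ and $\mathbf e=(0,1)$, omitting $y$ when $d=1$. Let $Q\subset Q'\subset\mathcal N$ be concentric balls of radii $\gamma/4$, $\gamma/2$ and $1/8$.

Let $F\ge0$ be convex and differentiable, with an unbiased oracle $g$. Suppose that on $\mathcal N$,
$$\|g-\nabla F\|\le\tfrac18\sqrt{KF}\quad\text{a.s.}, \tag{5.1}$$
$$\partial_tF\ge-1,\qquad |\partial_yF|\le17(1+\partial_tF),\qquad F\le1+3\|\nabla F\|. \tag{5.2}$$

A *target* is a point $v\in Q$ with $F(v)\le\gamma K^{-d/2}$. A *certificate* is a pair $(x,\hat g)$ with
$$x\in\mathcal N,\qquad\langle\hat g,\mathbf e\rangle\le10\gamma,\qquad\|\hat g-\nabla F(x)\|\le\gamma\big(1+\sqrt{F(x)}\big). \tag{5.3}$$

**Proposition 5.1.** There is a routine that, with probability at least $1-\delta$, uses $\tilde{\mathcal O}(K^{(d+1)/4})$ queries and either returns a certificate or correctly reports that $Q$ contains no target.

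Put $H=c_0\lambda^2$ and $\lambda=c\log(K/\delta)$, where first $c_0$ and then $c$ are chosen large. For $32\le k\le K$, define
$$s=k^2/K,\qquad m_k=\lceil(2Hk/\gamma)^2\rceil,\qquad n_k=m_k+\lceil H^2\sqrt K/\gamma\rceil.$$
A *$k$-probe* at $x$ means Probe$(x,k,n_k)$.

**Lemma 5.1.** A $k$-probe at $x\in\mathcal N$ has the following properties with probability at least $1-5n_k\mathrm e^{-\lambda}$.

(a) If it has not failed by time $j$, then $\|\hat g_j\|\le Hk$, and for all $i\le j$,
$$\|\hat g_i-\nabla F(x)\|\le H\Big(\frac k{\sqrt i}+\frac{\sqrt{KF(x)}}i\Big),\qquad\|\hat g_i-\hat g_j\|\le\frac{Hk}{\sqrt i}.$$

(b) If it fails at time $i\ge2$, then $F(x)>si$ and $\|\nabla F(x)\|\le HkF(x)/(si)$.

(c) If $F(x)\le s$ and $\|\nabla F(x)\|\le20$, then it passes.

By (a), the output $\hat g$ of a passing probe satisfies
$$\|\hat g-\nabla F(x)\|\le\min\{\gamma,k\ell\}+\gamma\sqrt{F(x)}. \tag{5.4}$$
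Whenever a probe passes with $\langle\hat g,\mathbf e\rangle\le10\gamma$, the routine returns the certificate $(x,\hat g)$ and ends. Part (b) says that a late failure excludes a large region, which will pay for its cost.

The next lemma controls how many points are probed. Consider a finite set of sites, each with a fixed list of sites that it deletes, including itself. Repeatedly pick a uniformly random remaining site and delete its list.

**Lemma 5.2.** Let $W$ be a set of sites such that, among any $\nu+1$ of them, one deletes another. With probability at least $1-|W|\mathrm e^{-\lambda}$, at most $\lceil2\nu\lambda\rceil$ sites of $W$ are picked.

When the lists depend on probes, we apply Lemma 5.2 after drawing the samples at all sites in advance. Below we assume that every application of Lemmas 5.1 and 5.2 succeeds. Up to the first unsuccessful one, the total number of sites and applications is $(K\lambda)^{\mathcal O(1)}$. A union bound therefore shows that the assumption holds with probability at least $1-\delta$.

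If $Q$ contains a target, we fix one and call it $v$. The routine does not know $v$.

### 5.2 The Line

*Proof of Proposition 5.1 for $d=1$.* Let $h=K^{-1/2}$ and $k=2/\ell$, so that $s=4h$. Start with a $k$-probe at $x=\min Q-2h$. After a failure at time $i$, move to $x+hi$ and probe again. Stop at the first passing probe or when $x>\max Q$. If no certificate was found, report that there is no target. The cost is at most $1/h+2n_k=\tilde{\mathcal O}(\sqrt K)$.

Suppose that $v$ exists. Let $q\in\min Q+h\mathbb Z$ satisfy $h\le v-q<2h$. Convexity and (5.2) give, for $x\le q$ in $\mathcal N$,
$$-1\le F'(x)\le F(v)/h\le\gamma,\qquad F(x)\le3h+q-x.$$
So a probe at $q$ passes. A failure at $x<q$ at time $i\ge2$ gives $4hi<3h+q-x$, and hence $x+hi\le q$. The same conclusion is immediate for $i=1$.

The search thus ends with a passing probe at some $x\le q$. There $F(x)\le1$, so $\hat g\le3\gamma$ by (5.4). ∎

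### 5.3 The Plane

**Cells and boxes.** A *cell* of dyadic size $U$ and direction $b$ is a parallelogram
$$\{o+\alpha b-\beta\mathbf e:\ \alpha,\beta\in(0,U]\}.$$
For dyadic $w\le U$, its *$w$-box* $(i,j)$ is the part where $\alpha\in((i-1)w,iw]$ and $\beta\in((j-1)w,jw]$. The *foot* of this box is the point with coordinates $(iw,(j+1)w)$. Every cell we use has $\|b\|\le1/\ell$ and lies in $Q'$ together with all its feet.

A cell is *valid* if it contains $v$ and $F(v+\alpha b)\le F(v)+\gamma\alpha$ for $0\le\alpha\le U$. In a valid cell, let $x=v+\alpha b-\beta\mathbf e$ be a foot with $\alpha\ge0$ and $\beta>0$. Then (5.2), convexity and $F\ge0$ give
$$F(x)\le F(v)+\gamma\alpha+\beta,\qquad\partial_tF(x)\le\frac{F(v)+\gamma\alpha}\beta. \tag{5.5}$$
In particular, if $h\ge1/K$, the foot $q$ of the $h$-box containing $v$ satisfies
$$F(q)\le3h,\qquad\partial_tF(q)\le2\gamma,\qquad\|\nabla F(q)\|\le20. \tag{5.6}$$

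**Sweeps.** Let $k\ge32$ be dyadic and let $h=s/8$. The *sites* of a box are the feet of the $h$-boxes inside it. A *$k$-sweep* over a family of boxes repeatedly picks a uniformly random remaining site, runs a $k$-probe there, and deletes that site.

A failure at $x$ at time $i\ge2$ also deletes every site $z$ of the same cell with
$$x-z=\alpha b-\beta\mathbf e,\qquad0\le\alpha\le\frac{si}4,\qquad|\beta|\le\frac{si}{4Hk}. \tag{5.7}$$
Rules for probes that do not fail are specified in each use. In a valid cell, $q$ denotes the foot of the $h$-box containing $v$.

**Lemma 5.3.** Consider a $k$-sweep and a cell of size $U$.

(a) If the cell is valid, no failure deletes $q$.

(b) Let $w\le U$ be dyadic with $k^3\le Kw<8k^3$. Suppose that, for every dyadic $w'\in[w,U]$, the swept sites of the cell belong to $\mathcal O(U/w')$ of its $w'$-boxes. Then the failed probes in the cell cost $\tilde{\mathcal O}(KU/k+\sqrt K)$ queries.

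*Proof.* (a) The probe at $q$ does not fail, by (5.6) and Lemma 5.1(c). Suppose that (5.7) holds with $z=q$. By (5.5), $F(q+\alpha b)\le3h+\alpha\le si/2$. Convexity and Lemma 5.1(b) give
$$F(x)\le si/2+|\beta|\,\|\nabla F(x)\|\le si/2+F(x)/4.$$
This contradicts $F(x)>si$.

(b) Note that $w/s\asymp w/h\asymp k$. Failures at time $1$ cost at most the number of sites, which is $\mathcal O(k^2U/w)=\mathcal O(KU/k)$.

For dyadic $I\in[2,n_k]$, consider the sites whose probes fail at a time in $[I,2I)$. Put $a=sI/(4Hk)$. If two of these sites lie in one $(\alpha,\beta)$-rectangle of dimensions $(sI/4)\times a$, then one deletes the other. Let $\nu$ be the number of such rectangles needed to cover the swept sites. By Lemma 5.2, these failures cost $\tilde{\mathcal O}(I\nu)$.

If $a\le w$, the sites of one $w$-box are covered by $\mathcal O\big((1+w/(sI))\min\{w/a,w/h\}\big)$ rectangles. Hence
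$$I\nu\lesssim\frac Uw\Big(\frac{Iw}a+\frac{w^2}{sh}\Big)\lesssim\frac UwHk^2\lesssim\frac{HKU}k.$$
If $a>w$, the hypothesis gives $\nu\lesssim1+U/a$, so $I\nu\lesssim n_k+HKU/k$.

Finally, $k^2\le KU/k$ gives $n_k=\tilde{\mathcal O}(KU/k+\sqrt K)$. Summing over $I$ proves (b). ∎

The next lemma reduces a cell to a set that is essentially one-dimensional.

**Lemma 5.4.** Let $k\ge32$ be dyadic and consider a cell of size $U\ge k^3/K$. With $\tilde{\mathcal O}(KU/k+\sqrt K)$ queries, one can find either a certificate or nested families $\mathcal X_w$ of $w$-boxes, for all dyadic $w\in[k^3/K,U]$, with $|\mathcal X_w|\le6U/w$. If the cell is valid, each family covers $v$.

*Proof.* Let $\mathcal X_U$ consist of the cell. Given $\mathcal X_{2w}$, split its boxes into $w$-boxes. Run a $k'$-sweep over them, where $k'\ge k$ is the dyadic number with $k'^3\le Kw<8k'^3$.

If a probe survives time $m_{k'}$ with $\langle\hat g_{m_{k'}},\mathbf e\rangle>9\gamma$, stop it, *mark* its box, and delete all sites of that box. Any other probe continues. If it passes, it gives a certificate, since by Lemma 5.1(a) its estimate changes by at most $\gamma/2$ after time $m_{k'}$.

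Suppose that no certificate is found. Let $\mathcal X_w$ consist of the marked boxes $(i,j)$ for which no marked box $(i',j')$ satisfies
$$(i'-i,\;j'-j)\in[2,6]^2. \tag{5.8}$$

**The target is kept.** In a valid cell, the box $(i,j)$ containing $v$ is marked, by Lemma 5.3(a). Suppose that a site $x$ marked a box satisfying (5.8). Then $x=v+\alpha b-\beta\mathbf e$ with $\alpha\in[w,7w]$ and $\beta\in[w,7.5w]$.

Since $F(v)\le\gamma w$, (5.5) gives $F(x)\le8w$ and $\partial_tF(x)\le8\gamma$. Thus $KF(x)\le64k'^3$. By Lemma 5.1(a), the estimation error at time $m_{k'}$ is at most $\gamma/2+2\gamma^2\le\gamma$. So $x$ could not have marked its box.

**Few boxes are kept.** We show by induction that two boxes of $\mathcal X_w$ with $|(i-j)-(i'-j')|\le1$ satisfy $|j-j'|\le2$.

The parent of $(i,j)$ is $(\lceil i/2\rceil,\lceil j/2\rceil)$, so the two parents satisfy the same hypothesis. The induction gives $|j-j'|\le5$. If $3\le j'-j\le5$, then (5.8) holds, which is excluded. Each of the fewer than $2U/w$ diagonals therefore contains at most three boxes.

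**Cost.** Each box is marked at most once, so marking costs $\mathcal O(m_{k'}U/w)=\tilde{\mathcal O}(KU/k')$. Lemma 5.3(b) bounds the failures. There are $\mathcal O(\log K)$ values of $w$. ∎

We now use accurate gradients to choose better directions, and hence smaller cells.

**Lemma 5.5.** Let $k\in[32,\gamma/\ell]$ be dyadic and put $\theta=k\ell^2$. Consider a list of cells of sizes $U_j\ge k^3/K$. With
$$\tilde{\mathcal O}\Big(K^{3/4}+\sum_j\big(KU_j/k+\sqrt K\big)\Big)$$
queries, one can find either a certificate or a list of $\tilde{\mathcal O}(1/\ell)$ cells of size $\theta$. If the old list contains a valid cell, so does the new one.

*Proof.* Apply Lemma 5.4 to each cell. Then run one $k$-sweep over all the resulting $(k^3/K)$-boxes. Assume that no certificate is found.

Call a site $p$ an *anchor* if its probe passes with an output $\hat g_p=N_p(-a_p,1)$ such that $N_p>10\gamma$. Lemma 5.1(a) gives $N_p\le Hk$.

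We also have $|a_p|\lesssim1$. Indeed, put $G=\|\nabla F(p)\|$. By (5.2) and (5.4), the estimation error is at most $3\gamma(1+G)$, and
$$G\le19+18\,\partial_tF(p)\le19+18N_p+54\gamma(1+G).$$
Hence $G\lesssim N_p$ and $\|\hat g_p\|\lesssim N_p$.

For a site $z$ of any cell, define
$$\Psi_p(z)=\langle\hat g_p,p-z\rangle+\theta+k\ell\|p-z\|+\|p-z\|^2.$$
When an anchor $p$ is picked, it deletes every site $z$ such that

- (i) $\Psi_p(z)<0$, or
- (ii) $\|p-z\|\le\ell$ and $\langle\hat g_p,p-z\rangle\le\theta$.

**Few anchors are picked.** Fix $N\in[5\gamma,Hk]$. Take a set of anchors with $N_p\in[N,2N)$, none of which deletes another, and sort it by the coordinate $y$. For consecutive members $p,z$, write $z-p=(Y,Z)$ with $Y\ge0$, and put $\rho=\|z-p\|$. Then
$$\langle\hat g_p,p-z\rangle=N_p(a_pY-Z),\qquad\langle\hat g_z,z-p\rangle=N_z(Z-a_zY).$$

If $\rho\le\ell$, both quantities exceed $\theta$, because (ii) does not apply. Thus $(a_p-a_z)Y>\theta/N$, and
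$$a_p-a_z>k\ell/N. \tag{5.9}$$

If $\rho>\ell$, then $\theta\le k\ell\rho$. Because (i) does not apply,
$$\min\{a_pY-Z,\;Z-a_zY\}\ge-(2k\ell+\rho)\rho/N\ge-3\rho/5.$$
The last step uses $k\ell\le\gamma$ and $\rho\le\gamma$. It follows that $|Z|\le\mathcal O(Y)+3\rho/5$, so $\rho\lesssim Y$. There are therefore $\mathcal O(1/\ell)$ pairs of this kind, and each satisfies
$$a_p-a_z\ge-\mathcal O(k\ell+Y)/N. \tag{5.10}$$

The differences $a_p-a_z$ telescope to $\mathcal O(1)$, and the values of $Y$ sum to at most $\gamma$. By (5.9) and (5.10), the number of pairs with $\rho\le\ell$ is $\mathcal O((N+k)/(k\ell))=\mathcal O(H/\ell)$. So the whole set has $\mathcal O(H/\ell)$ members.

Applying Lemma 5.2 for each dyadic $N$ shows that $\tilde{\mathcal O}(1/\ell)$ anchors are picked. They cost $\tilde{\mathcal O}(n_k/\ell)=\tilde{\mathcal O}(K^{3/4})$. Lemma 5.3(b) bounds the cost of failures.

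**One anchor is close to the target.** Consider the site $q$ of a valid cell. It satisfies $F(q)\le s\le\theta$ and $\|q-v\|\le3h/\ell\le\theta$. For any anchor $p$, convexity and (5.4) give
$$F(p)\le\theta+\langle\hat g_p,p-q\rangle+\|p-q\|\big(k\ell+\sqrt{F(p)}\big).$$
By Young's inequality, $0\le F(p)/2\le\Psi_p(q)$. Thus neither rule (i) nor a failure deletes $q$. Some picked anchor $p$ deletes it by rule (ii), and then
$$F(p)\le8\theta,\qquad|\langle\hat g_p,p-q\rangle|\le3\theta.$$
Since $N_p>10\gamma$ and $|a_p|\lesssim1$, we obtain
$$v=p+Y(1,a_p)+Z\mathbf e\quad\text{for some }|Y|\le2\ell,\ |Z|\le c_1\theta. \tag{5.11}$$

**The new cells.** For every picked anchor $p$, we cover the region (5.11) as follows.

Cover the part $|Y|\le\theta$ by $\mathcal O(1)$ cells of size $\theta$ and direction $b_0=\gamma(1/17,-1)$. By (5.2), $\langle\nabla F,b_0\rangle\le\gamma$ on $\mathcal N$. So any cell with direction $b_0$ that contains $v$ is valid.

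Split the rest into parts $\varsigma Y\in[\ell',2\ell']$, with $\varsigma=\pm1$ and dyadic $\ell'\in[\theta,\ell]$. For such a part, put
$$b'=-\varsigma\ell'(1,a_p)-c_1\theta\,\mathbf e,\qquad b=\frac{\gamma}{c_2\theta}\,b'.$$
Here $c_2\ge8+3c_1$ is large enough that $\|b'\|\le c_2\ell$, which gives $\|b\|\le\gamma\ell/\theta\le1/\ell$. The part has extent $\mathcal O(\theta)$ in both coordinates of the basis $(b,-\mathbf e)$. Cover it by $\mathcal O(1)$ cells of size $\theta$ and direction $b$.

Suppose that $p$ is the anchor that deleted $q$, and that $v$ lies in this part. Put $\mu=|Y|/\ell'\in[1,2]$. Then $v+\mu b'=p-\beta\mathbf e$ with $0\le\beta\le3c_1\theta$. By (5.2), $F(v+\mu b')\le c_2\theta$. Convexity now gives $F(v+\alpha b)\le F(v)+\gamma\alpha$ for $0\le\alpha\le\theta$, so the cell containing $v$ is valid.

Discard the cells that miss $Q$. Each remaining cell, together with its feet, has diameter at most $3\ell$ and so lies in $Q'$. Each anchor produces $\mathcal O(\log K)$ cells. ∎

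*Proof of Proposition 5.1 for $d=2$.* Cover $Q$ by $\mathcal O(1)$ cells of size $\gamma/16$ and direction $b_0$, each meeting $Q$. Apply Lemma 5.5 successively with $k=\gamma/\ell,\ \gamma/(2\ell),\ \dots,\ 32$.

The first application costs $\tilde{\mathcal O}(K\ell)=\tilde{\mathcal O}(K^{3/4})$. Each later one receives $\tilde{\mathcal O}(1/\ell)$ cells of size $2k\ell^2\ge k^3/K$, so it also costs $\tilde{\mathcal O}(K^{3/4})$.

If no certificate has appeared, we are left with $\tilde{\mathcal O}(1/\ell)$ cells of size $U=32\ell^2$. Run a $(16/\ell)$-probe at the foot of each cell, at total cost $\tilde{\mathcal O}(K^{3/4})$. These probes have $s=8U$.

If a target exists, one of these cells is valid. Its probe passes with $\langle\hat g,\mathbf e\rangle\le4\gamma$, by (5.6), Lemma 5.1(c) and (5.4). So if no certificate appears, we may report that there is no target. ∎

### 5.4 From Certificates to Minimizers

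*Proof of Theorem 1.* Let $K$ be the least power of $16$ exceeding $K_0+\mathcal A_++\mathcal C^2$ if $d=1$, or $K_0+\mathcal A_+/\mathcal C$ if $d=2$.

By Lemma A.1, $f-f^*\le\Delta_0:=2LR^2$ on $R\mathbb B$. We may assume that $\varepsilon<\Delta_0$. Let
$$V=\{x\in R\mathbb B:\ f(x)-f^*\le\gamma\varepsilon/K\}.$$
By convexity, $V$ contains a translate of $\zeta R\mathbb B$, where $\zeta=\gamma\varepsilon/(K\Delta_0)$.

The algorithm maintains a convex body $P$ with $V\subset P\subset R\mathbb B$. By John's theorem, there are affine coordinates in which $\mathbb B\subset P\subset2\mathbb B$, and we work in these coordinates. The algorithm also maintains a level $\Delta$ with $f-f^*\le\Delta$ on $\frac14\mathbb B$.

Initially $P$ is the original ball of radius $R$ and $\Delta=\Delta_0$. When $\Delta\le\varepsilon$, the algorithm outputs the origin of the current coordinates. Otherwise it performs the following round.

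**Normalization.** Put
$$F=\frac{f-f^*}{4\Delta}+\frac\gamma2K^{-d/2}.$$
Then $F\le1/3$ on $\frac14\mathbb B$ and $F\le\gamma K^{-d/2}$ on $V$.

The map back to the original coordinates has a linear part of norm at most $R$, and it sends $3\mathbb B$ into the ball of radius $3R$. By Lemma A.1, the induced oracle for $F$ has squared noise at most
$$\big(\mathcal A_++2\mathcal CK^{d/2}/\gamma\big)F\quad\text{on }3\mathbb B.$$
Replace each query by an average of $M=\tilde{\mathcal O}(1+\mathcal A_+/K+\mathcal CK^{d/2-1})$ queries. By Lemma A.2 and a union bound, we may treat the averaged oracle as unbiased and satisfying (5.1). This costs probability $\delta/2$ over the whole run.

**Local calls.** Cover $\{1/2\le\|x\|\le2\}$ by $\mathcal O(1)$ balls $Q$ of radius $\gamma/4$, with centers $x_Q$ in that set. For each ball, choose orthonormal axes with $\mathbf e=x_Q/\|x_Q\|$.

If $x=(y,t)\in\mathcal N$, then $3/8\le t\le17/8$ and $(y\pm1/8,0)\in\frac14\mathbb B$. Convexity gives
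$$|\partial_yF(x)|\le8\big(1/3+t\,\partial_tF(x)\big),\qquad F(x)\le F(0)+3\|\nabla F(x)\|.$$
These inequalities imply (5.2). For $d=1$ they hold with $\partial_yF=0$. Run the routine of Proposition 5.1 on every $Q$.

**Update.** For a certificate $(x,\hat g)$ and $v\in V$, we have $\|x-v\|\le5$. Convexity, (5.3) and Young's inequality give
$$0\le F(x)/2\le\langle\hat g,x-v\rangle+7\gamma. \tag{5.12}$$
Let $P'$ be the intersection of the following sets:

- the body $P$;
- the convex hull of $\frac12\mathbb B$ and the balls $Q$ that returned certificates;
- the half-spaces $\{z:\langle\hat g,x-z\rangle+7\gamma\ge0\}$, one for each certificate.

Then $V\subset P'$.

*Case 1: $\frac34\mathbb B\not\subset P'$.* By separation, $P'$ misses a cap of $\mathbb B$ of height $1/4$. Its volume is therefore smaller than that of $P$ by a constant factor. Replace $P$ by $P'$ and reset $\Delta=\Delta_0$.

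*Case 2: $\frac34\mathbb B\subset P'$.* Every certificate then satisfies
$$\tfrac34\|\hat g\|\le\langle\hat g,x\rangle+7\gamma\le20\gamma+\tfrac18\|\hat g\|+7\gamma.$$
So $\|\hat g\|\le44\gamma$, and (5.12) gives $F(x)\le454\gamma<1/8$. Hence $f(x)-f^*\le\Delta/2$ at every certificate point.

For each unit vector $u$, some ball that returned a certificate contains a point $z$ with $\langle u,z\rangle\ge3/4$. Its certificate point has $\langle u,x\rangle\ge1/2$. The convex hull of the certificate points thus contains $\frac14\mathbb B$. Keep $P$ and halve $\Delta$.

Case 1 occurs $\mathcal O(\log(1/\zeta))$ times. Case 2 occurs at most $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ times in a row. We divide the remaining failure probability $\delta/2$ among the local calls, and abort any call that exceeds its budget. The total cost is $\tilde{\mathcal O}(MK^{(d+1)/4})$, which is the stated bound for both choices of $K$. ∎

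## 6 Analysis of Lower Bounds

### 6.1 One-Dimensional Instances

Let $f_\pm(x)=2\varepsilon(x\mp R)^2/R^2$. These functions are $L_0$-smooth when $\mathcal A_-\ge4$. Their $\varepsilon$-sublevel sets are disjoint, and $|f_\pm'|^2=8\varepsilon f_\pm/R^2$.

Let the oracle return $f'_\pm(x)/p$ with probability $p$, and $0$ otherwise. It satisfies Assumption 3 for $p=\sqrt{8/\mathcal A_-}$, and Assumption 4 for $p=8/\mathcal A_-$. If $T\le1/(10p)$, the two runs can be coupled to agree with probability at least $9/10$. They cannot then both succeed with probability $2/3$. Thus $T_{\rm as}\gtrsim\mathcal A_-^{1/2}$ and $T_{\rm ex}\gtrsim\mathcal A_-$.

For large $\mathcal C$, let the oracle instead return $4\varepsilon x/R^2+\xi\sqrt C/2$, where $\xi$ is a random sign with mean $\mp8\varepsilon/(R\sqrt C)$. The Kullback–Leibler divergence is $\mathcal O(1/\mathcal C)$ per query, so Pinsker's inequality gives $T_{\rm as}\gtrsim\mathcal C$. For bounded $\mathcal C$, it suffices that one query is necessary.

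Every lower bound extends to higher dimensions by adding coordinates on which $f$ does not depend.

### 6.2 Dimensions Two, Three and Four

We hide the minimizer on one of the two faces of a convex lens. Near either face the noise must be small, so the gradients there must reveal little about the minimizer. We achieve this by drawing the minimizer from a set with gaps at many scales. The part of the objective that depends on the minimizer varies mostly inside the gaps, where more noise is allowed.

Let $m=d-1\in\{1,2,3\}$. In this section $K$ is a large real number and $M\in[1,K/16]$. Define
$$(r,\omega)=\begin{cases}\big((M/K)^{1/4},\ (K/M)^{1/4}\big),&m=1,\\ \big(K^{-1/2},\ 1\big),&m=2,3.\end{cases}$$

**Lemma 6.1.** There are a compact set $S\subset[0,1]$, a probability measure $\mu$ on $S$ and a number $\kappa\in(0,1/100]$ with the following properties. Here $\phi(z)=\min\{\operatorname{dist}(z,S),1/2\}$ and $v\sim\mu^{\otimes m}$.

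(a) $\kappa\asymp\log^{-2}K$ if $m\le2$, and $\kappa\asymp1$ if $m=3$.

(b) $\int_I\phi\ge4\kappa|I|^2$ for every interval $I$ with $r\le|I|\le2$.

(c) For all $y\in\mathbb R^m$ and $a\ge0$,
$$\mathbb P_v\big(r\|y-v\|+\|y-v\|^2\le a\big)\lesssim\omega a,\qquad\mathbb E_v\sum_{j=1}^m(r-|y_j-v_j|)_+^2\lesssim\frac{\omega M}K.$$

Write $x=(y,t)\in\mathbb R^m\times\mathbb R$. For $v\in S^m$, put $\rho=\|y-v\|$ and
$$D_v(y)=\sum_{j=1}^m\Big|\int_{v_j}^{y_j}\big(\phi(z)+(r-|z-v_j|)_+\big)\,dz\Big|.$$
The integrands take values in $[0,1]$ and are $2$-Lipschitz, so $D_v(y)+\|y\|^2$ is convex.

Let $h=|y_j-v_j|$. The $j$th term is at least $rh/2$ if $h\le r$, and at least $4\kappa h^2$ if $r\le h\le2$. Consequently,
$$2\kappa(r\rho+\rho^2)\le D_v(y)\le6\qquad\text{if }\|y-v\|_\infty\le2. \tag{6.1}$$

With $u_\pm=10\mp t-\|y\|^2$ and $u=10-|t|-\|y\|^2$, define
$$f_v=\max\big\{\kappa(u_++\rho^2),\ \ D_v-u_+,\ \ 1-u_-\big\},$$
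$$f_\circ=|t|+\|y\|^2,\qquad\sigma=\min\big\{1/4,\ |u|+\operatorname{dist}(y,S^m)^2\big\}.$$
The functions $f_\circ$ and $\sigma$ do not depend on $v$ and are even in $t$. The function $\sigma$ is $\mathcal O(1)$-Lipschitz.

**Proposition 6.1.** The following statements hold.

(a) $f_v$ is convex with minimum $0$, and $f_v-\|y\|^2$ is $\mathcal O(1)$-Lipschitz.

(b) $f_v\ge\kappa(|u_+|+\rho^2)/3\ge\kappa\sigma/3$ everywhere, and $f_v\ge\kappa/12$ where $t\le0$.

(c) For every $x$ and $0<a<\kappa/12$, $\ \mathbb P_v(f_v(x)\le a)\lesssim\omega a/\kappa^2$.

(d) For almost every $x$, $\ \mathbb E_v\|\nabla f_v(x)-\nabla f_\circ(x)\|^2\lesssim\omega(\sigma(x)+M/K)/\kappa$.

*Proof.* We begin with (b). Since $D_v\ge0$, we have $f_v\ge\kappa\max\{u_++\rho^2,-u_+\}$, which gives the first inequality. If $t\ge0$, then $u_+=u$ and $\rho\ge\operatorname{dist}(y,S^m)$. If $t\le0$, then either $\rho\ge1/2$, or $\|y\|^2\le5$ and hence $u_+\ge5$. This proves the remaining claims in (b).

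(a) The first piece equals $\kappa(10-t-2\langle y,v\rangle+\|v\|^2)$ and is affine. The other two pieces are convex. We have $f_v\ge0$ by (b), and $f_v(v,10-\|v\|^2)=0$.

After subtracting $\|y\|^2$, the last two pieces are $\mathcal O(1)$-Lipschitz. Their maximum before subtraction is at least $|t|+\|y\|^2-10$. So the first piece is active only in a ball of radius $\mathcal O(1)$, and the Lipschitz claim follows.

(c) If $f_v(x)\le a$, then $\rho<1/2$ and $u_+\le a/\kappa$. Hence $D_v\le a+u_+\le2a/\kappa$, and (6.1) gives $r\rho+\rho^2\le a/\kappa^2$. Now apply Lemma 6.1(c).

(d) If $\sigma=1/4$, the claim follows from (a). Otherwise $|u|<1/4$ and $\operatorname{dist}(y,S^m)<1/2$. Then $\|y\|^2\le5$, $\rho^2\le5$ and $4.75\le|t|\le10.25$, and (6.1) applies.

If $t<0$, then $u_-=u$ and $9\le u_+\le21$. The first two pieces are at most $26\kappa$, while the third exceeds $3/4$. Hence $\nabla f_v=\nabla f_\circ$.

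If $t>0$, then $u_+=u$ and the third piece is negative. When the second piece is active,
$$\|\nabla f_v-\nabla f_\circ\|^2=\|\nabla D_v\|^2\le2\sigma+2\sum_j(r-|y_j-v_j|)_+^2.$$
When the first piece is active, the gradient difference is $\mathcal O(1)$, and (6.1) gives
$$\kappa(r\rho+\rho^2)\le(1+\kappa)u\le2\sigma.$$
Lemma 6.1(c) bounds both contributions. ∎

*Proof of Theorem 2.* By Section 6.1, it remains to prove the terms involving $\mathcal A_-$ for $d=2,3,4$.

**Smoothing.** Convolve $f_v$ and $f_\circ$ with a fixed smooth radial probability density, scaled to have support in $K^{-1}\mathbb B$. Call the results $\tilde f_v$ and $\tilde f_\circ$.

By Proposition 6.1(a), $\tilde f_v$ is convex and $\mathcal O(K)$-smooth, and $f_v\le\tilde f_v\le f_v+c_3/K$. By part (b), its minimizers have norm $\mathcal O(1)$ for large $K$, and
$$\tilde f_v-\min\tilde f_v>\kappa/24\qquad\text{where }t\le0. \tag{6.2}$$
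Put $\psi_v=\nabla\tilde f_v-\nabla\tilde f_\circ$, so that $\|\psi_v\|\le c_4$. Part (d), Jensen's inequality and the Lipschitz continuity of $\sigma$ give, for every $x$,
$$\mathbb E_v\|\psi_v(x)\|^2\lesssim\omega(\sigma(x)+M/K)/\kappa. \tag{6.3}$$

**The oracles.** Let $\tau(x)^2=4c_4^2(M+K\kappa\sigma(x))$ and $Z_v=\{f_v\le2c_3/K\}$. Consider answers of the form
$$\nabla\tilde f_\circ(x)+\tau(x)\xi,$$
where $\xi\in\{\pm1\}^d$ has independent coordinates. We define three oracles.

- $O_\circ$ uses $\mathbb E\xi=0$.
- $O_v'$ uses $\mathbb E\xi=\psi_v(x)/\tau(x)$.
- $O_v$ agrees with $O_v'$ outside $Z_v$, and returns the exact gradient of $\tilde f_v$ on $Z_v$.

The oracle $O_v$ is unbiased for $\tilde f_v$. Outside $Z_v$, its squared noise is at most $4d\tau^2$, and
$$\tilde f_v-\min\tilde f_v\ge f_v/2\gtrsim1/K+\kappa\sigma.$$
So $O_v$ satisfies Assumption 3 with $A=\mathcal O(K)$, $B=0$ and $C=\mathcal O(M-1)$.

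**Indistinguishability.** Fix an algorithm making $T$ queries. Let $P_\circ$, $P_v'$ and $P_v$ be the laws of its transcript and output under the three oracles. By (6.3), at every $x$,
$$\mathbb E_v\,\mathrm{KL}\big(O_\circ(x)\,\|\,O_v'(x)\big)\le\frac{\mathbb E_v\|\psi_v(x)\|^2}{\tau(x)^2}\lesssim\frac{\omega}{K\kappa^2}.$$
Under $P_\circ$ the queries are independent of $v$. Put $\eta=T\omega/(K\kappa^2)$. The chain rule and Pinsker's inequality give $\mathbb E_v\mathrm{TV}(P_\circ,P_v')\lesssim\sqrt\eta$.

Let $E_v$ be the event that some query lies in $Z_v$. Proposition 6.1(c) gives $\mathbb E_vP_\circ(E_v)\lesssim\eta$. Coupling $O_v$ and $O_v'$ until the first such query yields
$$\mathrm{TV}(P_v,P_v')\le P_v'(E_v)\le P_\circ(E_v)+\mathrm{TV}(P_\circ,P_v').$$
Therefore $\mathbb E_v\mathrm{TV}(P_v,P_\circ)\le1/10$ whenever $T\le c\kappa^2K/\omega$, for a small constant $c$.

Reflecting $t\mapsto-t$ gives a second family of instances with the same oracle $O_\circ$. We may thus assume that, under $P_\circ$, the output has $t\le0$ with probability at least $1/2$. By (6.2), for some $v$ the error under $P_v$ exceeds $\kappa/24$ with probability at least $2/5$.

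**Rescaling.** Scaling the argument and the value of the objective preserves $AR^2/\varepsilon$, $L_0R^2/\varepsilon$ and $CR^2/\varepsilon^2$. Our instances have radius $\mathcal O(1)$ and accuracy $\kappa/24$. They can therefore be rescaled into the given class if, for a small constant $c$,
$$K\le c\kappa\mathcal A_-,\qquad M-1\le c\kappa^2(\mathcal C-1).$$
Choose $K\asymp\kappa\mathcal A_-$ satisfying the first condition, and $M=\min\{K/16,\ 1+c\kappa^2(\mathcal C-1)\}$.

For $d=3,4$, the lower bound $c\kappa^2K/\omega$ has order $\kappa^3\mathcal A_-$. For $d=2$ we may assume that $\mathcal C\le\mathcal A_-$, since otherwise the term $\mathcal C$ dominates. Then $M\gtrsim\kappa^2\mathcal C$, and the lower bound has order
$$\kappa^2K^{3/4}M^{1/4}\gtrsim\kappa^{13/4}\mathcal A_-^{3/4}\mathcal C^{1/4}.$$
Lemma 6.1(a) completes the proof. ∎

## 7 Conclusion

The almost-sure and expected forms of relaxed affine variance have polynomially different convex complexities exactly in dimensions one and two. For $A>0$ and $C=0$, the almost-sure complexity exponent is $\min\{(d+1)/4,1\}$.

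Our algorithms need the problem parameters and have large constants, so they establish oracle complexity rather than practical speed. We have not determined the exact logarithmic factors for $d\le3$, or the sharp parameter dependence when $A/L_0$, $B$ or $L_1R$ is large.

## References

[1] A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.

[2] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.

[3] A. Attia and T. Koren. SGD with AdaGrad stepsizes: full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.

[4] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.

[5] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

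[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[7] T. El Bakkali El Kadi and E. Gorbunov. Acceleration survives heavy tails and generalized smoothness. arXiv:2610.23301.

[8] S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Math. Program.*, 2016.

[9] S. Ilandarideva, A. Juditsky, G. Lan and T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.

[10] A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.

[11] A. Lobanov, D. Dvinskikh and A. Gasnikov. Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise. arXiv:2609.33415.

[12] J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. *COLT*, 2024.

[13] A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.

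[14] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[16] B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. *NeurIPS*, 2021.

[17] C. Yu, Y. Hong and J. Lin. Convergence analysis of stochastic accelerated gradient methods for generalized smooth optimizations. arXiv:2502.11125.

[18] C. Yu and J. Lin. Convergence analysis of Nesterov's accelerated gradient descent under relaxed assumptions. arXiv:2610.33761.

[19] B. Zhang, J. Jin, C. Fang and L. Wang. Improved analysis of clipping algorithms for non-convex optimization. *NeurIPS*, 2020.

## Appendix A: Complementary Lemmas

**Lemma A.1.** Under Assumption 1, $f-f^*\le2LR^2$ on $R\mathbb B$, and $\|\nabla f\|^2\le2L(f-f^*)$ on $3R\mathbb B$.

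*Proof.* Grönwall's inequality along a segment from $x^*$ gives
$$L_0+L_1\|\nabla f(x)\|\le L_0\mathrm e^{L_1\|x-x^*\|}.$$
This is at most $L$ on $3R\mathbb B$. So $\nabla f$ is $L$-Lipschitz there, which proves the first claim. The second follows from the inequality $\|\nabla f\|^2\le2(L_0+L_1\|\nabla f\|)(f-f^*)$, valid for $(L_0,L_1)$-smooth functions [17, Lemma A.4]. ∎

**Lemma A.2.** Let $\xi\in\mathbb R^d$, $d\le2$, have mean zero and satisfy $\mathbb E\exp(\|\xi\|^2/\sigma^2)\le\mathrm e$. Let $\bar\xi$ be the average of $M$ independent copies, and let $\lambda\ge1$. Then $\bar\xi$ can be coupled with a mean-zero $\xi'$ such that $\|\xi'\|^2\lesssim\lambda\sigma^2/M$ almost surely and $\mathbb P(\xi'\ne\bar\xi)\le\mathrm e^{-\lambda}$.

*Proof.* The standard bound for sums of sub-Gaussian variables gives $\mathbb E\exp(\|\bar\xi\|^2/\tau^2)\le\mathrm e$ for some $\tau^2\lesssim\sigma^2/M$. Thus the event $\{\|\bar\xi\|^2>(1+\lambda)\tau^2\}$ has probability at most $\mathrm e^{-\lambda}$. Using auxiliary randomness, enlarge it to an event $E$ of probability exactly $\mathrm e^{-\lambda}$.

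Set $\xi'=\bar\xi$ outside $E$ and $\xi'=\mathbb E[\bar\xi\mid E]$ on $E$. Then $\mathbb E\xi'=0$. Jensen's inequality gives $\|\mathbb E[\bar\xi\mid E]\|^2\le(1+\lambda)\tau^2$. ∎

**Lemma A.3 (standard).** Let $\Lambda=A+2(B+1)L$. In every dimension, $T_{\rm as}\le T_{\rm ex}\lesssim\Lambda R^2/\varepsilon+\mathcal C$.

*Proof.* Run SGD from the origin, projected onto $R\mathbb B$, with step size $\eta\le1/\Lambda$. Lemma A.1 gives $\mathbb E\|g\|^2\le\Lambda(f-f^*)+C$. Hence
$$\mathbb E\|x_{j+1}-x^*\|^2\le\mathbb E\|x_j-x^*\|^2-\eta\,\mathbb E[f(x_j)-f^*]+\eta^2C.$$
The averaged iterate has expected error at most $R^2/(\eta T)+\eta C$. Optimize $\eta$ and apply Markov's inequality. ∎

## Appendix B: Omitted Proofs

*Proof of Lemma 5.1.* Write $F=F(x)$ and $p_j=\mathbb P(\|g\|>k\sqrt j)$. Part (c) holds because $\|g\|\le20+k/8\le k$.

If $p_1=1$, parts (a) and (b) are vacuous. Otherwise (5.1) implies $\|g\|\le k+\sqrt{KF}$ almost surely.

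Let $n^*\le n_k$ be the largest integer such that $jp_j\le\lambda$ for all $j\le n^*$. If $n^*<n_k$, the probe survives time $n^*+1$ with probability at most $(1-p_{n^*+1})^{n^*+1}\le\mathrm e^{-\lambda}$. It therefore suffices to prove (a) for $j\le n^*$.

For $i\le n^*$, let $\mu_i$ be the mean of $g\mathbf 1\{\|g\|\le k\sqrt i\}$. Since $\log n_k\le\lambda$, this truncated variable has second moment at most
$$k^2\Big(1+\sum_{j<i}p_j\Big)\lesssim k^2\lambda^2.$$
Apply Bernstein's inequality to each coordinate. With probability at least $1-4\mathrm e^{-\lambda}$, the average of the first $i$ samples truncated in this way is within $\mathcal O(k\lambda^{3/2}/\sqrt i)$ of $\mu_i$. If the probe has not failed by time $i$, this average equals $\hat g_i$.

For $i\le j\le n^*$ we also have
$$\|\nabla F(x)-\mu_i\|\le\frac{\lambda(k+\sqrt{KF})}i,\qquad\|\mu_j-\mu_i\|\le\sum_{a\ge0:\ 2^ai<j}k\sqrt{2^{a+1}i}\;p_{2^ai}\lesssim\frac{k\lambda}{\sqrt i}.$$
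Together with $\|\hat g_1\|\le k$ and a union bound over $i$, this proves (a) with $\mathcal O(\lambda^2)$ in place of $H$.

If the probe fails at time $i\ge2$, then
$$\sqrt{KF}/4\ge\|g_i-g_1\|>k(\sqrt i-1)\ge k\sqrt i/4,$$
so $F>si$. The estimates at time $i-1$ give $\|\nabla F(x)\|\lesssim\lambda^2(k+\sqrt{KF}/i)$. Both $k$ and $\sqrt{KF}/i$ are at most $kF/(si)$. This proves (b) once $c_0$ is large enough. ∎

*Proof of Lemma 5.2.* Suppose that $n$ sites of $W$ remain. Join two of them if one deletes the other. This graph has independence number at most $\nu$. By Turán's theorem, it has at least $n(n/\nu-1)/2$ edges.

Given that the next pick lies in $W$, it is uniform on these $n$ sites. On average it deletes at least $n/(2\nu)$ of them, counting itself. Picks outside $W$ can only reduce $n$.

Let $X_j$ be the number of sites of $W$ remaining after the $j$th pick in $W$, with $X_j=0$ if there is no such pick. Then $\mathbb EX_j\le|W|\mathrm e^{-j/(2\nu)}$. Apply Markov's inequality with $j=\lceil2\nu\lambda\rceil$. ∎

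*Proof of Lemma 6.1.* An open interval of radius $a\le1/2$ that misses $S$ contributes at least $a^2$ to $\int\phi$.

For $m\le2$, let $J=\lceil\log_2K\rceil+2$, $\kappa=(64J)^{-2}$ and
$$S=\big\{z\in[0,1]:\ \operatorname{dist}(z,2^{-j}\mathbb Z)\ge2^{-j}/(4J)\ \text{ for }1\le j\le J\big\}.$$
Each $j$ removes measure $1/(2J)$, so $|S|\ge1/2$. Let $\mu$ be uniform on $S$. Its density is at most $2$, which gives the first bound in (c). The second expectation in (c) is $\mathcal O(r^3)=\mathcal O(\omega M/K)$ for $m=1$, and $\mathcal O(r^2)=\mathcal O(1/K)$ for $m=2$.

Given an interval of length $h\in[r,2]$, choose $j\in[1,J]$ with $h/8<2^{-j}\le h/4$. The middle half of the interval contains a point of $2^{-j}\mathbb Z$. So the interval contains a gap of radius $h/(32J)$, which proves (b).

For $m=3$, let $\kappa=1/6400$. Let $\mu$ be the law of $\sum_{j\ge1}a_j5^{-j}$, where the digits $a_j$ are independent and uniform on $\{0,1,2\}$, and let $S$ be its support. The open right half of every $5$-adic interval of length at most $1$ misses $S$. An interval of length $h\le2$ contains such a $5$-adic interval of length greater than $h/10$. It therefore contains a gap of radius $h/40$, which proves (b).

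An interval of length $h\le1$ has $\mu$-measure $\mathcal O(h^{\log3/\log5})=\mathcal O(h^{2/3})$. Hence $\mathbb P_v(\|y-v\|^2\le a)\lesssim a$. Together with $r^2=1/K$, this proves (c). ∎
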